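# Innovation Portfolios Beyond the Gittins Index: The Approximation Threshold for Known Experience Curves under Exogenous Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Allocating demand among technologies that become cheaper with use is a non-convex stochastic control problem. The Gittins index solves it when there is one market of constant size, technologies are independent, and idle technologies are frozen. We determine how well it can be solved with many markets, random demand, and correlated cost shocks that also hit idle technologies. We assume a finite horizon, substitutable technologies, known experience curves, and exogenous shocks that do not raise discounted production costs on average. Suppose costs follow Wright's law with exponents at most $\omega\in(0,1)$. Without capacity limits, a randomized index strategy comes within a factor $(1+\varepsilon)/(1-\omega)$ of the best adaptive strategy. It needs only a cost-weighted simulator. For fixed $\varepsilon$, its running time is quasi-polynomial in the numbers of technologies, markets and periods and in the attainable cost decline, whatever the number of scenarios. With capacitated networks and an explicit scenario tree, the same factor is attained in pseudo-polynomial time. Every constant factor below $1/(1-\omega)$ is NP-hard. If each unit of demand requires two complementary components, every constant factor is NP-hard.

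## 1 Introduction

Technology costs tend to fall as a power of cumulative production (Wright, 1936; Lafond et al., 2018). A planner who takes this into account must decide which technologies to deploy before they are cheap, and must revise that decision as costs and demand change. Learning makes this problem non-convex. Uncertainty makes it large, since the number of scenarios grows exponentially with the horizon.

Baumgärtner, Köhler-Schindler and Pless (2025) overcome both difficulties by treating the portfolio as a multi-armed bandit and computing a Gittins index for each technology. Their solution needs a single market, constant demand, exponential discounting and independent technologies. It also needs cost shocks to stop while a technology is idle, which departs from the empirical model of Lafond et al. (2018). Among the extensions they call for are restless and correlated costs, growing demand, multiple applications, hard constraints and complementary technologies. These are the features of system-level planning models.

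We ask how much optimality must be given up to keep such models tractable. We take experience curves to be known and shocks to be exogenous, with discounted cost factors that form supermartingales. For substitutable technologies, the answer depends only on the experience curves. If $F(T)$ is the cost of producing $T$ units, the threshold is the supremum of

$$\frac{1}{F(T)}\int_0^T\frac{F(s)}{s}\,ds$$

over the technologies and their attainable outputs. Under Wright's law it increases to $1/(1-\omega)$ as the attainable output grows. It does not depend on the number of technologies, the number of decision dates, or the law of the shocks.

Our main result attains this threshold, up to a factor $1+\varepsilon$, without listing the scenarios. It applies to markets without capacity limits and has two ingredients. The first is a convex function of technology weights that bounds the cost of a randomized index strategy. The second is a price adjustment process that finds good weights in polylogarithmically many rounds. Because there are so few rounds, the weights needed today can be computed by shallow nested simulation, even over a long horizon.

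### 1.1 Related Portfolio Optimization Literature

Majd and Pindyck (1989) study one learning technology under price uncertainty. Cowan (1991) and Way et al. (2019) study two technologies. Energy system models treat learning by mixed-integer programming (Messner, 1997) or by global search under sampled uncertainty (Gritsevskyi and Nakićenović, 2000). We know of no efficient method for the multistage stochastic problem whose guarantee depends on the learning exponent alone.

The closest mathematical precedent is static. Cardinal and Dumeunier (2008, Theorem 8) prove the discrete analogue of our factor for the greedy algorithm, in deterministic set cover with one common concave cost. They obtain matching hardness for a family of convex maximization objectives, but not for concave power costs. Gupta, Lee and Li (2023) solve weighted set cover within a harmonic factor by local search on the potential of Rosenthal (1973). Our network algorithm builds on their argument, with moves resembling the expansions of Boykov, Veksler and Zabih (2001). On an explicit tree, our uncapacitated problem is a monotone submodular cost allocation problem (Chekuri and Ene, 2011). The general guarantee for that class is logarithmic in the size of the tree, and hence linear in the horizon.

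For multistage covering problems given by a simulator, Swamy and Shmoys (2012) and Byrka and Srinivasan (2018) obtain polynomial time when the number of stages is fixed. Zhang and Jaillet (2025) and Cetin, Chen and Goldberg (2025) handle long horizons by evaluating a gradient method only at the histories that are needed. They treat convex programs and packing problems, with additive errors proportional to the horizon. We use the same recursive evaluation, which also appears in Parnas and Ron (2007), but require a relative guarantee for a non-convex objective.

Three further tools are borrowed. Rounding with shared exponential clocks is due to Buchbinder, Naor and Schwartz (2013), following Kleinberg and Tardos (2002). Optimizing a convex function tied to the rounding scheme is the idea of Dughmi, Roughgarden and Yan (2011). Our multiplicative updates adapt the parallel algorithms of Luby and Nisan (1993) and Young (2001) from positive linear programs to our non-linear objective.

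### 1.2 Summary of Contributions

We make three contributions, under the assumptions collected in Appendix A.

First, for markets without capacity limits, we construct an index strategy that attains the threshold from a cost-weighted simulator in quasi-polynomial time (Theorem 2).

Second, for capacitated networks on an explicit scenario tree, we attain the same threshold in pseudo-polynomial time by solving dynamic programs for one technology at a time (Theorem 4).

Third, we show that the threshold is sharp for every experience curve (Theorem 5), and that no constant threshold exists under Wright's law for complementary components (Theorem 6).

Our model does not contain that of Baumgärtner et al. (2025), in which shocks are generated by production itself. Our shocks occur in calendar time.

### 1.3 Outline

Section 2 sets up the problem and Section 3 states the results. Section 4 evaluates the guarantee for light vehicles, and Section 5 discusses its meaning and limits. Appendix B contains the proofs.

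## 2 A portfolio optimization problem with many markets

### 2.1 Technology Cost Evolution

Uncertainty is described by a finite scenario tree with at most $N$ nodes on each path from the root. A node $v$ is a history of exogenous events and has probability $P(v)>0$. We write $v\preceq w$ if $v$ is an ancestor of $w$ or equals $w$.

There are $d$ technologies. A strategy chooses outputs $u_i(v)\ge0$ at every node, so decisions depend only on the history observed so far. Cumulative output is $T_i(w)=\sum_{v\preceq w}u_i(v)$. The discounted production cost of technology $i$ at $v$ is

$$m_i(v)\big[F_i(T_i(v))-F_i(T_i(v)-u_i(v))\big].\tag{1}$$

The *experience curve* $F_i$ is twice continuously differentiable on $[0,\infty)$, with $F_i(0)=0$, $F_i'>0$ and $F_i''\le0$. The factor $m_i(v)>0$ combines discounting and cost shocks. We assume that it is a supermartingale, that is,

$$a_i(v):=P(v)m_i(v)-\sum_{w\text{ child of }v}P(w)m_i(w)\ \ge 0.\tag{2}$$

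These weights telescope: $\sum_{w\succeq v}a_i(w)=P(v)m_i(v)$.

Wright's law with initial cost $c_i>0$ and initial experience $Z_i>0$ is

$$F_i'(T)=c_i(1+T/Z_i)^{-\omega_i}.\tag{3}$$

For random-walk shocks as in Lafond et al. (2018), we take $m_i=\exp(-\alpha t+\zeta_{i,1}+\dots+\zeta_{i,t})$ in period $t$. Condition (2) then reads $\mathbb E[e^{\zeta_{i,t+1}}\mid\text{history}]\le e^\alpha$. For centered Gaussian shocks this is $\sigma_i^2\le2\alpha$, which Baumgärtner et al. (2025) also require. We work with discretized shocks. They may be arbitrarily dependent across technologies.

### 2.2 Objective function

We consider two descriptions of demand.

**Uncapacitated model.** Outputs satisfy $\sum_iu_i(v)=D(v)$, where $D(v)>0$. There is a discounted operating cost $H_v(u)=\sum_ih_i(v)u_i(v)$, with $h_i(v)\in[0,\infty]$. An infinite value forces $u_i(v)=0$, and at least one value is finite at each node. Several markets in one period are listed as consecutive nodes with the same factors $m_i$. Thus $N$ counts pairs of a period and a market.

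**Network model.** Each node $v$ has a directed network with integer capacities and non-negative linear arc costs. Each technology has a source vertex, and the other vertices have non-negative integer demands. A strategy includes a flow meeting those demands, which we assume to exist. Then $u_i(v)$ is the supply at source $i$, and $H_v(u)$ is the cost of the flow.

In both models, summing (1) by parts gives the expected net present cost

$$J(u)=\sum_vP(v)H_v(u)+\sum_{i,w}a_i(w)F_i(T_i(w)).\tag{4}$$

We write $J^*$ for its minimum over all strategies.

Let $U_i>0$ be a known bound on $T_i$, valid for all strategies and nodes. Define

$$G_i(T)=\int_0^T\frac{F_i(s)}s\,ds,\qquad \rho=\max_i\sup_{0<T\le U_i}\frac{G_i(T)}{F_i(T)},\qquad \kappa=\max_i\frac{F_i'(0)}{F_i'(U_i)}.\tag{5}$$

The number $\kappa$ is the largest attainable decline in unit cost through learning. Since $G_i'(T)=F_i(T)/T$ is an average cost, $G_i$ is concave and

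$$F_i'(T)\le G_i'(T)\le F_i'(0).\tag{6}$$

Let $\Psi(u)$ be (4) with each $F_i$ replaced by $G_i$, and let $\Psi^*$ be its minimum. Then

$$J^*\le\Psi^*\le\rho J^*.\tag{7}$$

## 3 Index Strategies for Restless Innovation Portfolios

### 3.1 A Randomized Index

Consider the uncapacitated model. Assign weights $x_i(v)\ge0$, with $x_i(v)=0$ whenever $h_i(v)=\infty$, and put $z(v)=\sum_ix_i(v)$. Draw independent standard exponential variables $\xi_1,\dots,\xi_d$ once, at the outset. The *index strategy* of $x$ gives all demand at $v$ to the technology with the largest index $x_i(v)/\xi_i$.

With the conventions $e^{-s/0}=0$ and $0\cdot\infty=0$, define

$$A_{i,w}(s)=\sum_{v\preceq w}D(v)e^{-s/x_i(v)},$$

$$\Phi(x)=\sum_{i,v}P(v)D(v)h_i(v)x_i(v)+\sum_{i,w}a_i(w)\int_0^\infty F_i(A_{i,w}(s))\,ds.\tag{8}$$

Although the experience curves are concave, this function is convex.

**Lemma 1.** *In the uncapacitated model:*

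*(i) $\Phi$ is convex and positively homogeneous of degree one.*

*(ii) If $u$ serves each node with a single technology and $x_i(v)=u_i(v)/D(v)$, then $\Phi(x)=\Psi(u)$.*

*(iii) If $z(v)\ge1$ for all $v$, the index strategy $u$ of $x$ satisfies $\mathbb E J(u)\le\Phi(x)$.*

*Proof.* See Appendix B.1. □

### 3.2 Computing the Index from a Simulator

A *cost-weighted simulator* reports $D(v)$, $h_i(v)$ and $m_i(v)$ at any given node. Given $(v,i)$, it also returns a child $w$ with probability

$$\frac{P(w)m_i(w)}{P(v)m_i(v)},$$

and stops with the remaining probability. If $m_i$ is a deterministic discount factor, this is ordinary simulation with random stopping. If the shocks in each period are linear in fresh independent factors, one reweights each factor separately.

Let $W$ be the node at which repeated calls from $(v,i)$ stop, so that $\Pr(W=w)=a_i(w)/(P(v)m_i(v))$. Let $Y$ be independent of $W$, with density $ye^{-y}$. Where $x_i(v)>0$, differentiating (8) and substituting $s=yx_i(v)$ gives

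$$\frac{\partial\Phi}{\partial x_i(v)}=P(v)D(v)g_i(v;x),\qquad g_i(v;x)=h_i(v)+m_i(v)\,\mathbb E\,F_i'\big(A_{i,W}(Yx_i(v))\big).\tag{9}$$

We call $g_i$ the shadow cost of technology $i$. It involves the weights of that technology only. Set

$$\ell_i(v)=h_i(v)+m_i(v)F_i'(U_i),\qquad \ell(v)=\min_i\ell_i(v),\qquad I(v)=\{i:\ell_i(v)\le\kappa\ell(v)\}.$$

Since $A_{i,w}\le U_i$, we have $\ell_i(v)\le g_i(v;x)\le\kappa\ell_i(v)$.

For $\varepsilon\in(0,1]$, choose

$$\delta=\frac\varepsilon{20},\qquad \beta=\frac1\delta\log\frac{e\kappa^2}\delta,\qquad \eta=\frac\delta\beta,\qquad x_0=\frac\delta{d\kappa^2},\qquad R=\Big\lceil\frac{2\beta}\delta\Big\rceil,$$

$$B=\Big\lceil\frac1\delta\Big(1+\frac{\log(1/x_0)}{\log(1+\eta)}\Big)\Big\rceil,\qquad K=(R+1)B,\qquad S=\Big\lceil\frac{2\kappa^2}{\delta^2}\log\frac{2dK\kappa^2}\delta\Big\rceil.$$

> **Algorithm 1: Randomized index strategy**
>
> 1. Set $x_i(v)=x_0$ for $i\in I(v)$, and $x_i(v)=0$ otherwise.
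> 2. In each phase $k=0,\dots,R$, perform $B$ rounds. In a round, do the following simultaneously for all $v$ with $z(v)<1$ and all $i\in I(v)$:
>    - Form an estimate $\hat g_i(v)$ of (9) from $S$ fresh samples of $(W,Y)$.
>    - If $\hat g_i(v)\le\lambda(v):=e^{\delta k-\beta z(v)}\ell(v)$, multiply $x_i(v)$ by $1+\eta$.
> 3. Follow the index strategy of the final weights.

Each market thus offers a price $\lambda(v)$, which rises from phase to phase and falls as the market attracts weight. A technology gains weight wherever that price covers its shadow cost. The algorithm is defined on the whole tree, but it is evaluated only where needed.

**Theorem 2.** *Consider the uncapacitated model, with known experience curves, condition (2), and a cost-weighted simulator. For every $\varepsilon\in(0,1]$, the strategy $u$ of Algorithm 1 satisfies*

$$\mathbb E J(u)\le(1+\varepsilon)\Psi^*\le(1+\varepsilon)\rho J^*.$$

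*Along any scenario, it can be executed using only the history observed so far and at most*

$$\exp\!\big(O(\varepsilon^{-5}\log^4(2dN\kappa/\varepsilon))\big)$$

*simulator calls and elementary operations. This bound does not depend on the number of scenarios.*

*Proof.* See Appendix B.2. □

**Corollary 3.** *In either model, suppose that every technology follows (3) with $0\le\omega_i\le\omega<1$. Then $\rho\le1/(1-\omega)$. Moreover, if $C_i^*$ is the expected discounted production cost of technology $i$ under an optimal strategy, then*

$$\Psi^*\le J^*+\sum_i\frac{\omega_i}{1-\omega_i}\,C_i^*.$$

*Proof.* Integrating (3) gives

$$(1-\omega_i)F_i(T)=(Z_i+T)F_i'(T)-c_iZ_i\le TF_i'(T).\tag{10}$$

Hence $G_i\le F_i/(1-\omega_i)$. Evaluate $\Psi$ at an optimal strategy. □

### 3.3 Portfolios with Capacity Constraints

In a network, a single technology may be unable to serve a market. We replace the index by a test of entry. Given a strategy $u$, define the prices

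$$\pi_j(v)=\sum_{w\succeq v}a_j(w)G_j'(T_j(w)).$$

They recover each technology's expected production cost exactly:

$$\sum_v\pi_j(v)u_j(v)=\sum_wa_j(w)F_j(T_j(w)).\tag{11}$$

An *entry plan* for technology $i$ consists of a feasible strategy $u'$ with integer flows, integer entry amounts $q(v)\ge0$, and integer withdrawals $r_j(v)\in[0,u_j(v)]$, such that

$$u_j'(v)=u_j(v)-r_j(v)+\mathbf 1_{\{j=i\}}q(v)\qquad\text{for all }j\text{ and }v.$$

With $Q(w)=\sum_{v\preceq w}q(v)$, its net cost is

$$\Delta=\sum_v\Big[P(v)\big(H_v(u')-H_v(u)\big)-\sum_j\pi_j(v)r_j(v)+a_i(v)G_i(Q(v))\Big].\tag{12}$$

Only technology $i$ enters this expression non-linearly.

> **Algorithm 2: Entry strategy**
>
> 1. Replace each $F_i(T)$ by $F_i'(U_i)T$. Let $u$ be an integer optimum of the resulting linear problem, and let $L$ be its value.
> 2. Compute the prices $\pi$ and, for each technology, an entry plan of least net cost.
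> 3. If some plan has $\Delta<-\varepsilon L/d$, replace $u$ by its strategy $u'$ and return to step 2. Otherwise output $u$.

**Theorem 4.** *Consider the network model with known experience curves and condition (2). Suppose that the tree is given explicitly, has $V$ nodes, and has total demand at most $n$ along each scenario. For $\varepsilon>0$, Algorithm 2 returns a strategy with*

$$J(u)\le(1+\varepsilon)\Psi^*\le(1+\varepsilon)\rho J^*.$$

*It executes step 2 at most $1+d\kappa/\varepsilon$ times. Each execution takes $O(dVn)$ minimum-cost flow computations and $O(dVn^2)$ further operations.*

*Proof.* See Appendix B.3. □

### 3.4 Limits of Efficient Strategies

The factor in Theorems 2 and 4 is already unavoidable without uncertainty.

**Theorem 5.** *Fix an experience curve $F$, an output level $T>0$, and a constant $1\le c<G(T)/F(T)$. Approximating $J^*$ within a factor $c$ is NP-hard. This holds for deterministic uncapacitated instances with equal demands, $F_i=F$, $U_i=T$, $m_i\equiv1$ and $h_i\in\{0,\infty\}$. In particular, under Wright's law with exponent $\omega\in(0,1)$, every constant factor below $1/(1-\omega)$ is NP-hard.*

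*Proof.* See Appendix B.4. □

These instances have constant $\kappa$. After a change of units, they are also network instances with unit demands. Hence the factor in Theorem 4 cannot be improved in pseudo-polynomial time unless P = NP. By Markov's inequality, the factor in Theorem 2 cannot be improved in quasi-polynomial time unless NP has randomized quasi-polynomial algorithms.

Substitutability is also essential. In the *two-component model* there is one period and no uncertainty. Each market has unit demand and a list of permitted pairs of components. Serving an amount with a pair adds that amount to the output of both components. The cost is $\sum_iF_i(T_i)$.

**Theorem 6.** *Fix $\omega\in(0,1)$. In the two-component model, with every component following Wright's law with exponent $\omega$, approximating the minimum cost within any constant factor is NP-hard.*

*Proof.* See Appendix B.5. □

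## 4 Application to Light Vehicle Investments

Batteries serve many markets, and a rule applied to each market separately can miss most of their value. Take one period with $n$ markets of size $D$. Let batteries follow Wright's law with curve $F$ and exponent $\omega\in(0,1)$. Let an incumbent have a constant unit cost just below $F(D)/D$.

Each market, optimized alone, keeps the incumbent. That allocation is also optimal at its own marginal costs, since $F'(0)>F(D)/D$. Yet its cost is of order $n$, while serving all markets with batteries costs $F(nD)=O(n^{1-\omega})$. Both rules therefore lose a factor of order $n^\omega$. The loss of our strategies stays bounded.

Baumgärtner et al. (2025) use a battery exponent $\omega=0.421$, volatility $\sigma=0.103$ and discount rate $\alpha=0.01$. Since $\sigma^2/2<\alpha$, condition (2) holds for independent symmetric shocks of size $\pm\sigma$. A mean-reverting engine cost can be included in $h_i$, on which we impose no dynamic restriction.

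If batteries are the only learning technology, Corollary 3 gives

$$\Psi^*\le J^*+0.728\,C^*_{\rm battery}.$$

In their calibration, a battery accounts for about 10,000 USD of a 36,000 USD vehicle. If batteries make up no larger a share of the optimal expected cost, our strategies are within a factor $1.21(1+\varepsilon)$ of optimal. This bound allows any number of market segments and any exogenous demand process. It is a worst-case guarantee, and we report no simulations.

## 5 Discussion

### 5.1 Dynamically Near-Optimal Innovation Portfolios

Our index strategy shares two features with the Gittins strategy. It serves each market with one technology at a time, and it evaluates each technology separately. Technologies interact only through the prices offered by the markets.

The variables $\xi_i$ coordinate those markets. They are shared across all dates and applications, so similar weights lead to similar choices and experience accumulates. Drawing them anew at each date would scatter production and could forfeit the learning benefit.

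### 5.2 Public Policy Implications

Theorem 4 gives a test for costly lock-in. Price existing production so that each technology recovers its expected cost. Then check whether any single technology has an entry plan of negative net cost, counting all markets and scenarios. If none does, the portfolio is within a factor $\rho$ of optimal, even though joint entry by several technologies was never examined. By Theorem 6, no efficient procedure of this kind can give a constant guarantee for complementary components unless P = NP.

### 5.3 Opportunities for Future Work

The constants in Algorithm 1 are far too large for direct use, and finding a practical version remains open. We have not proved a simulator version of Theorem 4. Our proofs also do not cover shocks generated by production or learning exponents inferred from it. In those settings, reallocating output changes the information available later.

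## 6 Conclusion

For substitutable technologies with known experience curves and exogenous shocks satisfying (2), the best efficiently attainable approximation factor is set by the curves themselves. Under Wright's law it is $1/(1-\omega)$. Adding dates, markets and correlated uncertainty does not raise this threshold. Without capacity limits, it can be approached in quasi-polynomial time without enumerating the scenarios.

## A Model Assumptions

Table A1: Assumptions behind Theorems 2 and 4

| Name | Description |
|---|---|
| Uncertainty | The tree is finite. Its law does not depend on the strategy, and the current node is observed. |
| Experience | The curves are known, twice continuously differentiable and concave, with $F_i(0)=0$ and $F_i'>0$. |
| Cost factors | Each $m_i$ is a positive supermartingale. |
| Utility | We minimize expected discounted cost. There are no switching costs. |
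| Theorem 2 | There are no capacity limits. The input is a cost-weighted simulator, the curves and the bounds $U_i$. |
| Theorem 4 | Demand is met by network flows with integer data. The tree is explicit. |
| Computation | Real arithmetic, an exponential draw, and an evaluation of $\exp$, $\log$, $F_i$, $F_i'$ or $G_i$ each count as one operation. |

## B Proofs

We use the following representation of an experience curve:

$$F(T)=F'(\infty)\,T+\int_0^\infty\min(T,t)\,(-F''(t))\,dt.\tag{B1}$$

It holds because both sides vanish at zero and have the same derivative.

### B.1 Proof of Lemma 1

**(i)** Homogeneity follows by rescaling $s$. For convexity, fix $i$ and $w$, and write $A=A_{i,w}$ and $x_v=x_i(v)$. By (2) and (B1), it suffices to show that $\int_0^\infty A(s)\,ds$ and $\int_0^\infty\min(A(s),t)\,ds$ are convex in $x$.

The first integral is the linear function $\sum_{v\preceq w}D(v)x_v$. Since $A$ is non-increasing, the second equals

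$$\inf_{s_0>0}\Big[ts_0+\int_{s_0}^\infty A(s)\,ds\Big]=\inf_{s_0>0}\Big[ts_0+\sum_{v\preceq w}D(v)\,x_ve^{-s_0/x_v}\Big].$$

The function $(s_0,x_v)\mapsto x_ve^{-s_0/x_v}$ is the perspective of $e^{-s_0}$, extended continuously to $x_v=0$. It is therefore jointly convex. Minimizing over $s_0$ preserves convexity.

**(ii)** Here $A_{i,w}(s)=T_i(w)e^{-s}$, and $\int_0^\infty F_i(Te^{-s})\,ds=G_i(T)$.

**(iii)** Technology $i$ is selected at $v$ with probability $x_i(v)/z(v)\le x_i(v)$. This bounds the expected operating cost by the first sum in (8). If $x_i(v)>0$, the selection probability conditional on $\xi_i=s$ is

$$\prod_{j\ne i}\Pr\Big(\xi_j>\frac{s\,x_j(v)}{x_i(v)}\Big)=e^{s}e^{-sz(v)/x_i(v)}\le e^se^{-s/x_i(v)}.$$

Thus $\mathbb E[T_i(w)\mid\xi_i=s]\le e^sA_{i,w}(s)$. Concavity and $F_i(0)=0$ give $F_i(bT)\le bF_i(T)$ for $b\ge1$. Together with Jensen's inequality, this yields

$$\mathbb E[F_i(T_i(w))\mid\xi_i=s]\le F_i(e^sA_{i,w}(s))\le e^sF_i(A_{i,w}(s)).$$

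Integrate against $e^{-s}ds$, multiply by $a_i(w)\ge0$, and sum. □

### B.2 Proof of Theorem 2

#### B.2.1 A benchmark for shadow costs

Put $\mu(v)=P(v)D(v)\ell(v)$ and $L=\sum_v\mu(v)$. By (6), the derivative of $\Psi$ in $u_i(v)$ lies between $P(v)\ell_i(v)$ and $\kappa P(v)\ell_i(v)$ whenever cumulative outputs respect the bounds $U_i$. Consequently,

$$L\le\Psi^*\le\kappa L.\tag{B2}$$

The function $\Psi$ is concave on a product of simplices. It therefore has a minimizer serving each node with one technology. That technology lies in $I(v)$, since otherwise moving the demand to a technology attaining $\ell(v)$ would lower $\Psi$. Let $x^*$ be the corresponding weights from Lemma 1(ii).

From now on, restrict $\Phi$ to the coordinates with $i\in I(v)$. These stay positive throughout the algorithm, and $\Phi$ is differentiable there by dominated convergence. Homogeneity gives $\langle\nabla\Phi(x),x\rangle=\Phi(x)$. Convexity then gives, at every iterate,

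$$\sum_{i,v}P(v)D(v)g_i(v;x)x_i^*(v)=\langle\nabla\Phi(x),x^*\rangle\le\Phi(x^*)=\Psi^*.\tag{B3}$$

We also have $g_i(v;x)\le\kappa^2\ell(v)$ for $i\in I(v)$.

#### B.2.2 Stability of shadow costs

**Lemma 7.** *If $x\le x'\le(1+\eta)x$ coordinatewise and $x_i(v)>0$, then $g_i(v;x')\le e^\delta g_i(v;x)$.*

*Proof.* Write $g:=g_i(v;x)=\int_0^\infty\varphi_x(y)\,ye^{-y}dy$, where

$$\varphi_x(y)=h_i(v)+m_i(v)\,\mathbb E\,F_i'\Big(\sum_{v'\preceq W}D(v')e^{-yx_i(v)/x_i(v')}\Big).$$

Passing to $x'$ multiplies each ratio $x_i(v)/x_i(v')$ by at most $1+\eta$. Since $F_i'$ is non-increasing, $\varphi_{x'}(y)\le\varphi_x((1+\eta)y)$. Changing variables and using $1/(1+\eta)\ge1-\eta$, we obtain

$$g_i(v;x')\le\int_0^\infty\varphi_x(y)e^{\eta y}\,ye^{-y}dy\le g^{1-2\eta}\Big(\int_0^\infty\varphi_x(y)\,ye^{-y/2}dy\Big)^{2\eta},$$

where the last step is Hölder's inequality. Now $\varphi_x\le\kappa\ell_i(v)\le\kappa g$ and $\int_0^\infty ye^{-y/2}dy=4$. Hence $g_i(v;x')\le(4\kappa)^{2\eta}g$. Finally,

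$$2\eta\log(4\kappa)=2\delta^2\,\frac{\log(4\kappa)}{\log(e\kappa^2/\delta)}\le2\delta^2\le\delta.\qquad\square$$

#### B.2.3 Sampling errors

Call a node *good* if every estimate made there satisfies $e^{-\delta}g_i\le\hat g_i\le e^\delta g_i$, and *bad* otherwise. Conditional on the current weights, an estimate averages $S$ independent variables in $[\ell_i(v),\kappa\ell_i(v)]$. By Hoeffding's inequality, its relative error exceeds $\delta/2$ with probability at most $2e^{-S\delta^2/(2\kappa^2)}$. There are at most $dK$ estimates at each node, so

$$\Pr(v\text{ is bad})\le\delta/\kappa^2.\tag{B4}$$

We do not need all nodes to be good simultaneously.

#### B.2.4 A bound on prices

Fix a realization of all samples. This fixes the set of good nodes. Call $v$ *open* while $z(v)<1$, and define

$$\Upsilon=\sum_{v\text{ good and open}}\mu(v)e^{-\beta z(v)}.$$

Weights only increase, so $\Upsilon$ is non-increasing and at most $L$.

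**Lemma 8.** *Throughout phase $k$, we have $e^{\delta k}\Upsilon\le e^{4\delta}\Psi^*$.*

*Proof.* For $k=0$ this follows from (B2). For $k\ge1$, let $\tilde z$ and $\tilde\Upsilon$ be the values at the end of phase $k-1$. Take a good node $v$ with $\tilde z(v)<1$, and any $i\in I(v)$.

The weight $x_i(v)$ starts at $x_0$ and is raised only while it is below one. By the choice of $B$, it is raised at most $\delta B$ times in total. In every other round of phase $k-1$, the node was open and the price test failed, so

$$g_i(v;x)\ge e^{-\delta}\hat g_i(v)>e^{-\delta}\lambda(v)\ge e^{\delta(k-2)}e^{-\beta\tilde z(v)}\ell(v).$$

Average (B3) over the $B$ rounds of that phase, and discard the remaining non-negative terms. This gives $(1-\delta)e^{\delta(k-2)}\tilde\Upsilon\le\Psi^*$. The claim follows from $1-\delta\ge e^{-2\delta}$ and $\Upsilon\le\tilde\Upsilon$. □

Put $\Upsilon_0=\delta\kappa^{-2}e^{-\beta}L$. By Lemma 8 and (B2), at the end of the last phase

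$$\Upsilon\le e^{4\delta-2\beta}\kappa L<\Upsilon_0.\tag{B5}$$

The strict inequality holds because $e^\beta\ge(e\kappa^2/\delta)^2>e^{4\delta}\kappa^3/\delta$.

#### B.2.5 The cost of the final weights

After the last round, replace $x(v)$ by $\bar x(v)=x(v)/\min(1,z(v))$. This leaves the index strategy unchanged, so Lemma 1(iii) gives $\mathbb EJ(u)\le\mathbb E\Phi(\bar x)$. We regard this normalization as one more step.

Initially, $\Phi(x)=\langle\nabla\Phi(x),x\rangle\le\kappa^2dx_0L=\delta L$. For a step from $x$ to $x'$, convexity gives

$$\Phi(x')-\Phi(x)\le\sum_vP(v)D(v)\sum_{i\in I(v)}g_i(v;x')\big(x_i'(v)-x_i(v)\big).$$

Call the term belonging to $v$ its *charge*. It is at most $\kappa^2\mu(v)(z'(v)-z(v))$. Since $z(v)\le1+\eta\le2$ throughout, the total charge to a node is at most $2\kappa^2\mu(v)$. We split the charges into three groups.

*Bad nodes.* By (B4), their expected total charge is at most $2\delta L$.

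*Good nodes, in steps starting with $\Upsilon<\Upsilon_0$.* By (B5), these steps include the normalization. At the start of the first such step, the good open nodes have total weight $\sum\mu(v)\le e^\beta\Upsilon<\delta L/\kappa^2$. No other good node is charged again. This group contributes at most $2\delta L$.

*Good nodes, in rounds starting with $\Upsilon\ge\Upsilon_0$.* Consider such a round in phase $k$. For each coordinate raised at a good node, Lemma 7 gives

$$g_i(v;x')\le e^\delta g_i(v;x)\le e^{2\delta}\hat g_i(v)\le e^{2\delta}\lambda(v).$$

At an open node we have $\beta(z'-z)\le\beta\eta=\delta$, and hence

$$(z'-z)e^{-\beta z}\le\frac{e^\delta}\beta\big(e^{-\beta z}-e^{-\beta z'}\big).$$

Let $\Upsilon'$ be the value after the round. A node that closes only lowers $\Upsilon'$ further. By Lemma 8, the charge to good nodes in this round is therefore at most

$$\frac{e^{3\delta}e^{\delta k}}\beta(\Upsilon-\Upsilon')\le\frac{e^{7\delta}\Psi^*}\beta\Big(1-\frac{\Upsilon'}\Upsilon\Big).$$

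Bound the last factor by $1$ in the final round of this group, and by $\log(\Upsilon/\Upsilon')$ in the earlier rounds. These bounds sum to at most

$$1+\log(L/\Upsilon_0)=\beta+\log(e\kappa^2/\delta)=(1+\delta)\beta.$$

This group thus contributes at most $e^{8\delta}\Psi^*$.

Adding the initial value and the three groups, and using $L\le\Psi^*$ and $\delta=\varepsilon/20$, we conclude that

$$\mathbb EJ(u)\le(e^{8\delta}+5\delta)\Psi^*\le(1+\varepsilon)\Psi^*.$$

#### B.2.6 Evaluation along one scenario

Attach an independent random seed to each pair of a node and a round. Draw a seed when it is first needed, and store it for later use.

The weights at $v$ after a round depend on this seed and on the previous weights at no more than $1+dSN$ nodes. These are $v$ and the ancestors of the $dS$ sampled stopping nodes, including the stopping nodes themselves. Recursion to depth $K$ therefore computes the final weights at $v$ with $(1+dSN)^{O(K)}$ operations and simulator calls.

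The stored seeds make the results agree with a single run of Algorithm 1 on the whole tree. The seeds and the variables $\xi_i$ are independent of the realized scenario, so the strategy does not anticipate it. At most $N$ nodes are visited. Finally,

$$K=O\big(\varepsilon^{-5}\log^3(2d\kappa/\varepsilon)\big),\qquad\log(1+dSN)=O\big(\log(2dN\kappa/\varepsilon)\big),$$

which gives the stated running time. □

### B.3 Proof of Theorem 4

**Lemma 9.** *Let $u$ be a strategy with integer flows. Every entry plan satisfies $\Psi(u')\le\Psi(u)+\Delta$. Moreover, there are entry plans, one for each technology, whose net costs sum to $\Psi^*-J(u)$.*

*Proof.* Put $R_j(w)=\sum_{v\preceq w}r_j(v)$. At each node, concavity gives

$$G_j(T_j-R_j)\le G_j(T_j)-G_j'(T_j)R_j.$$

Since $G_i$ is concave and vanishes at zero, it is subadditive, so

$$G_i(T_i-R_i+Q)\le G_i(T_i-R_i)+G_i(Q).$$

Multiplying by the weights $a_j(w)$ and summing proves the first claim.

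For the second claim, $\Psi$ is concave on a product of integer flow polytopes, so it has a minimizer $u^*$ with integer flows. Fix a node $v$, and let $f$ and $f^*$ be the flows of $u$ and $u^*$ there.

By the flow decomposition theorem (Ahuja et al., 1993), $f^*-f$ is a sum of integer path and cycle flows, each of which changes an arc only in the direction of $f^*-f$. The demands agree, so every path runs from a source $i$ with $u_i^*>u_i$ to a source $j$ with $u_j^*<u_j$. For $i\ne j$, let $\tau_{ij}$ be the total amount on paths from $i$ to $j$. Put $\tau_{ii}=\min(u_i,u_i^*)$. Then

$$\sum_j\tau_{ij}=u_i^*(v),\qquad\sum_i\tau_{ij}=u_j(v).$$

For the plan of technology $i$, add to $f$ all paths starting at $i$. If $i=1$, also add all cycles. On each arc, the resulting flow lies between $f$ and $f^*$, so it is feasible. Its supplies are those of an entry plan with $q(v)=u_i^*(v)$ and $r_j(v)=\tau_{ij}$.

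Do this at every node, and sum (12) over $i$. The operating terms sum to $\sum_vP(v)(H_v(u^*)-H_v(u))$. By (11), the withdrawal terms subtract the expected production cost of $u$. The remaining terms sum to $\sum_{i,w}a_i(w)G_i(T_i^*(w))$. The total is $\Psi^*-J(u)$. □

By (6), the initial strategy satisfies $L\le\Psi^*\le\Psi(u)\le\kappa L$. By Lemma 9, each replacement lowers $\Psi$ by more than $\varepsilon L/d$. This bounds the number of iterations. At termination, every plan has $\Delta\ge-\varepsilon L/d$. The second part of the lemma then gives

$$J(u)\le\Psi^*+\varepsilon L\le(1+\varepsilon)\Psi^*.$$

It remains to find a cheapest plan for technology $i$. For each node $v$ and each $q\in\{0,\dots,n\}$, let $b_v(q)$ be the minimum of the first two terms in (12), with value $\infty$ if there is no feasible flow. This is a minimum-cost flow problem with integer capacities: source $j$ may retain up to $u_j(v)$ units at price $\pi_j(v)$, and source $i$ supplies $q$ further units. It therefore has an integer optimum.

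Now solve, from the leaves upward,

$$M_v(Q)=\min_{0\le q\le n-Q}\Big[b_v(q)+a_i(v)G_i(Q+q)+\sum_{w\text{ child of }v}M_w(Q+q)\Big].$$

The least net cost is $M_{\rm root}(0)$. For each technology this takes $O(Vn)$ flow computations and $O(Vn^2)$ other operations. □

### B.4 Proof of Theorem 5

We use the following result of Feige, Lovász and Tetali (2004), which Cardinal and Dumeunier (2008) also use for their hardness theorem. Fix $\gamma>0$. Given an $n$-element ground set, an integer $k$, and a family of subsets of size $n/k$, it is NP-hard to distinguish two cases:

- **Yes:** some $k$ of the sets partition the ground set.
- **No:** for every $j\le k/\gamma$, any $j$ sets cover at most a fraction $1-(1-1/k)^j+\gamma$ of it.

We may assume $k\ge\max(2,1/\gamma)$, since bounded $k$ can be handled by enumeration. We may also assume that every element belongs to some set.

Create a market of demand $kT/n$ for each element, and a technology for each set. A technology has operating cost zero in the markets of its set and cannot serve the others. Its output $T_i$ is at most $T$, and $J=\sum_iF(T_i)$. In the Yes case, $J^*\le kF(T)$.

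Consider any strategy in the No case, and put $\Sigma(t)=\sum_i\min(T_i,t)$. For $t\ge T$, we have $\Sigma(t)=kT$. For $t=\theta T$ with $0<\theta<1$, let $j$ be the number of technologies with $T_i>t$.

If $j>k/\gamma$, then $\Sigma(t)\ge kT\theta/\gamma$. Otherwise, all demand outside these $j$ sets is served by technologies with $T_i\le t$. Putting $y=j/(k-1)$ and using $1-1/k\ge e^{-1/(k-1)}$, we get

$$\frac{\Sigma(t)}{kT}\ge\frac{\theta j}k+\Big(1-\frac1k\Big)^j-\gamma\ge\Big(1-\frac1k\Big)(\theta y+e^{-y})-\gamma\ge\theta\Big(1+\log\frac1\theta\Big)-2\gamma.$$

The last step uses $\min_{y\ge0}(\theta y+e^{-y})=\theta(1+\log(1/\theta))\le1$. In either case,

$$\frac{\Sigma(\theta T)}k\ge T\max\Big\{0,\ \min\Big(\frac\theta\gamma,\ \theta\Big(1+\log\frac1\theta\Big)-2\gamma\Big)\Big\}.$$

This bound does not depend on the instance or the strategy. As $\gamma\downarrow0$, it increases to

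$$t\Big(1+\log\frac Tt\Big)=\int_0^T\frac{\min(s,t)}s\,ds.$$

For $t\ge T$, the same integral equals $T=\Sigma(t)/k$. By (B1),

$$\frac Jk=F'(\infty)T+\int_0^\infty\frac{\Sigma(t)}k(-F''(t))\,dt,$$

$$G(T)=F'(\infty)T+\int_0^\infty\Big(\int_0^T\frac{\min(s,t)}s\,ds\Big)(-F''(t))\,dt.$$

Monotone convergence now shows that $J^*/k\ge G(T)-o(1)$ as $\gamma\downarrow0$, uniformly over No instances. For a small enough constant $\gamma$, this exceeds $cF(T)$. An approximation within $c$ would therefore distinguish the two cases.

Under Wright's law, the identity in (10) gives $G'(T)/F'(T)\to1/(1-\omega)$ as $T\to\infty$. By l'Hôpital's rule, $G(T)/F(T)$ has the same limit. □

### B.5 Proof of Theorem 6

A label cover instance consists of a bipartite graph with edge set $E$ and no isolated vertices, a set of labels, and a list of permitted label pairs for each edge. For every $\gamma>0$, it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which no labeling satisfies more than a fraction $\gamma$ (Arora et al., 1998; Raz, 1998).

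Fix $c\ge1$ and put $p=1-\omega$. Choose $\theta\in(0,1)$ with $(2^p-1)\theta^{-\omega}\ge4c$, and take $\gamma<\theta^2/2$. Define

$$f(s)=\frac{(s+\theta)^p-\theta^p}{(1+\theta)^p-\theta^p}.$$

Then $f(1)=1$. The denominator is at most one, so $f(\theta)/\theta\ge4c$.

Create a market for each edge, and a component for each pair of a vertex $b$ and a label. Give that component the curve $F(T)=\deg(b)\,f(T/\deg(b))$. This is Wright's law with exponent $\omega$ and initial experience $\theta\deg(b)$. The permitted component pairs of a market are the permitted label pairs of its edge.

A labeling that satisfies every edge gives an allocation of cost $\sum_b\deg(b)=2|E|$.

Conversely, suppose that some allocation costs at most $2c|E|$. Call a component at $b$ *heavy* if its output is at least $\theta\deg(b)$, and *light* otherwise. By concavity, light components cost at least $4c$ per unit, so their total output is at most $|E|/2$. An edge with no permitted pair of heavy components contributes at least one unit to that total. Hence at least half of the edges have a permitted heavy pair.

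The outputs of the components at $b$ sum to $\deg(b)$, so at most $1/\theta$ of them are heavy. Independently at each vertex, choose a heavy label uniformly at random, or any label if none is heavy. This satisfies an expected fraction of at least $\theta^2/2>\gamma$ of the edges. An approximation within $c$ would therefore distinguish the two label cover cases. □
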